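# Exploration Can Make GFlowNet Training Oscillate Forever: A Dynamical Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are commonly trained on trajectories from the current policy mixed with uniform noise. Zero loss under any such full-support sampler gives the correct distribution, but whether training reaches that solution has remained open. We show that it can fail with a tabular model and exact gradients. For every exploration rate $\varepsilon\in(0,1)$, we construct a graph with two terminal states on which Trajectory Balance, started from zero parameters, collapses onto one terminal state and then the other, forever. The gradient flow therefore converges on all finite graphs if and only if $\varepsilon\in\{0,1\}$. The oscillation survives sampling noise: with high probability it lasts forever under small, polynomially decaying step sizes, and for $e^{\Omega(1/\eta)}$ iterations under a constant step size $\eta$. Finally, we give two remedies. Holding each sampler fixed for polynomial time restores exponential convergence of the tabular flow. A one-sided balance loss attains total variation $O(\bar\epsilon+T^{-1/2})$, where $\bar\epsilon$ is the approximation error, for linear models and sufficiently wide networks under arbitrarily changing samplers that cover the target.

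## 1 Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021, 2023) learn to draw structured objects with probability proportional to a reward. They are used when many different good candidates are wanted, as in molecular design, combinatorial optimization (Zhang et al., 2023) and inference with language models (E. Hu et al., 2024).

A GFlowNet builds an object along a path in a directed acyclic graph (DAG). Training regresses a log-flow imbalance to zero, most often with the Trajectory Balance (TB) loss of Malkin et al. (2022). A principal attraction is that the global minimizer is correct for every training distribution with full support. Practitioners can therefore add exploration without importance weights, typically by taking a uniformly random action with probability $\varepsilon$ (Madan et al., 2023).

This justification assumes that optimization succeeds. When the sampler follows the policy, each step descends a different objective, and there may be no quantity that decreases throughout training. Three questions follow:

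1. *Does exploratory training converge when the model is tabular and the gradients are exact?*
2. *If it does not, can sampling noise or smaller step sizes repair it?*
3. *Which changes to training guarantee convergence however the sampler is chosen?*

Earlier guarantees avoid the difficulty in different ways. Yu (2025) and Brunswic (2026) keep the training measure fixed. Purely on-policy TB descends a KL divergence (Malkin et al., 2023), but exploration breaks that identity. Hu, Chen, Li and Huang (2026), our starting point, allow a moving sampler when a drift coefficient satisfies $\rho<1$. They present this as a sufficient condition, which leaves open whether any such restriction is needed. Appendix A discusses related work.

Our results are as follows.

1. **Exploration can destroy convergence.** For every $\varepsilon\in(0,1)$, tabular TB has an instance on which it alternates forever between two collapsed distributions. At $\varepsilon=0$ and $\varepsilon=1$, the same flow converges on every instance.
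2. **The failure is stable.** It occurs from an open set of initializations, which can include the zero initialization. It persists under stochastic gradient descent (SGD), including with the harmonic step sizes analyzed by Hu et al. (2026).
3. **Two modifications restore convergence.** One delays updates of the sampler. The other penalizes only negative imbalance, and allows function approximation and a changing backward policy.

Section 2 fixes the setting. Section 3 states the main theorem, Section 4 treats SGD, and Section 5 gives the convergence results. All proofs are in Appendices B–D.

## 2 Preliminaries

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a finite DAG of depth $H$ in which every state is reachable from $s_0$. Its terminal states carry positive rewards $R$ with sum $Z$, and the target is $p_R=R/Z$.

A forward policy $P_F$ induces a trajectory law $p_F$ with terminal marginal $p_F^\top$. Drawing a terminal state from $p_R$ and following a positive backward policy $P_B$ gives a trajectory law $p_B$. The backward policy is fixed until Section 5.2.

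**Trajectory Balance.** With $z=\log\widehat Z$, the imbalance of a complete trajectory is
$$
h_\theta(\tau)=z-\log Z+\log\frac{p_F(\tau)}{p_B(\tau)}.
$$
The unknown $Z$ cancels in this expression. The TB loss is $\frac12h_\theta(\tau)^2$. In the **tabular model**, $\theta$ consists of $z$ and one softmax logit for every edge.

**Sampling strategy.** The **$\varepsilon$-noisy sampler** $\mu_\theta$ generates trajectories using
$$
(1-\varepsilon)P_F(s'\mid s)+\frac{\varepsilon}{\#\{\text{children of }s\}}.
$$

**Training dynamics.** As usual, the gradient does not pass through the sampler. Implementations often give $z$ a larger learning rate, so let $D_\beta$ multiply the $z$-coordinate by $\beta\ge1$ and leave the others unchanged. The **gradient flow** is
$$
\dot\theta=-D_\beta\,\mathbb E_{\tau\sim\mu_\theta}\big[h_\theta(\tau)\nabla h_\theta(\tau)\big].\tag{1}
$$
Its right-hand side is smooth with at most linear growth, so solutions exist for all time. SGD takes steps of size $\eta_n$ and replaces the expectation by an average over fresh trajectories.

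## 3 From Exploration to Oscillation

**The graph.** In $\mathcal G_{N,k}$, the initial state chooses between two branches. Branch $j\in\{1,2\}$ passes through $N$ consecutive **gates** and ends at a terminal state $\mathsf x_j$ with reward $R_j$. A gate is a state with $k$ children, all of which lead directly to the next state of the branch. Thus $H=2N+1$.

The backward policy selects child $a$ of a gate with probability $\pi_a^*$, where
$$
(\pi_1^*,\ldots,\pi_k^*)\propto(e^{1/N},1,\ldots,1).
$$
It is nearly uniform. The $\varepsilon$-noisy sampler visits every edge with probability at least $\varepsilon^2/(2k)$, whatever the parameters and however large $N$ is.

**Definition 3.1 (Oscillation).** A parameter path is **$(c,C)$-oscillating** if there are times $0=T_0<T_1<\cdots$ with $T_{n+1}-T_n\le CN$ such that each $[T_n,T_{n+1}]$ contains an interval of length $cN$ on which
$$
p_F^\top(\mathsf x_1)\le e^{-cN}\quad(n\text{ even}),\qquad
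p_F^\top(\mathsf x_2)\le e^{-cN}\quad(n\text{ odd}).
$$

**Theorem 3.2 (Perpetual mode collapse).** *For every $\varepsilon\in(0,1)$ there are $k\ge2$ and $g>0$, with $k=2$ when $\varepsilon<1/2$, such that the following holds. For every $\beta\ge1$ there are $c,C,N_0>0$ such that, for all $N\ge N_0$:*

1. *If $|\log(R_1/R_2)|\le gN/10$, the flow (1) on $\mathcal G_{N,k}$ is $(c,C)$-oscillating from every point of a nonempty open set $\mathcal B$. This includes equal rewards.*
2. *If $R_1=\frac12e^{-gN/20}$ and $R_2=\frac12e^{gN/20}$, then $\mathcal B$ contains $\theta=0$, that is, the uniform policy with $\widehat Z=1$.*

One of the terminal states has target probability at least $1/2$. The long-run average total variation error is therefore bounded below independently of $N$, and the long-run average of $\mathrm{KL}(p_R\|p_F^\top)$ is $\Omega(N)$.

**The mechanism.** Let
$$
u_j=z+\log p_F^\top(\mathsf x_j)-\log R_j
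$$
be the error in the log-flow assigned to branch $j$. Suppose its gates all use the policy $\pi$. Up to a bounded term, its mean sampled imbalance is
$$
m_j\approx u_j+N\big[(1-\varepsilon)\mathrm{KL}(\pi\|\mathrm{unif})-\varepsilon\,\mathrm{KL}(\mathrm{unif}\|\pi)\big].
$$
As $\pi$ becomes sharper, the bracket reaches a positive peak and then falls. Off-policy updates sharpen the gates when $m_j$ is large and positive, and flatten them when it is negative. The proof follows three stages.

- **Drift.** Beyond the peak, the gates of branch 1 keep $m_1$ positive even when $u_1$ is negative. Training keeps removing flow from a branch that already has too little.
- **Release.** At the peak the gates can compensate no further. They flatten abruptly, leaving a negative imbalance of order $N$.
- **Transfer.** Correcting that imbalance raises the shared normalizer $z$. This pushes the gates of branch 2 beyond their peak, and the branches exchange roles.

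**Corollary 3.3 (Dichotomy).** *Fix $\varepsilon\in[0,1]$ and $\beta\ge1$. The flow (1) satisfies $p_F^\top\to p_R$ for every finite DAG, reward, fixed backward policy and initialization if and only if $\varepsilon\in\{0,1\}$.*

**Notes on sequence generation.** Unfold $\mathcal G_{N,k}$ into the tree of strings $(j,a_1,\ldots,a_N)$, with reward $R_j\prod_i\pi^*_{a_i}$. Let the logits depend on the first symbol and the position. The imbalance and the updates are unchanged. Theorem 3.2 thus also applies to an exactly realizable autoregressive model, where there is no backward policy to choose.

## 4 From Gradient Flow to Stochastic Training

Noise makes the gates within a branch differ from one another. We show that each passage through the three stages contracts small differences by $e^{-\Omega(N)}$. This produces trapping regions in the full parameter space.

Place the $n$-th SGD iterate at time $t_n=\sum_{i<n}\eta_i$, and hold it constant until $t_{n+1}$.

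**Theorem 4.1 (SGD follows the oscillation).** *Fix an instance from Theorem 3.2 and an initialization in $\mathcal B$. There are $c',C'>0$, depending on these choices, with the following property. Take any batch size, or exact gradients, and any nonincreasing steps $\eta_i\in(0,1]$ with infinite sum. For every $n\le\infty$, with probability at least*
$$
1-C'\sum_{i<n}e^{-c'/\eta_i},
$$
*the SGD path agrees on $[0,t_n)$ with a $(c,C)$-oscillating path.*

**Corollary 4.2.** *In the setting of Theorem 4.1:*

1. *If $\eta_n=a/(n+n_0)^p$ with $a>0$ and $0<p\le1$, SGD oscillates forever with probability tending to one as $n_0\to\infty$.*
2. *If $\eta_n=\eta$, it follows the oscillation for $\lfloor e^{c'/(2\eta)}\rfloor$ iterations with probability at least $1-C'e^{-c'/(2\eta)}$.*

**Interpretation of the drift condition.** Take $\beta=1$. The model has zero tangent residual, and Lemma 5.1 below gives uniform Fisher conditioning. The oscillating runs stay in a compact set, where the smoothness, variance, sensitivity and coverage bounds of Hu et al. (2026) hold. The sampler copies the policy parameters, which their update assumption permits. The only remaining hypothesis of their Theorem 5.9 is $\rho<1$, so that hypothesis cannot be dropped.

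## 5 Convergence Rates under Changing Samplers

### 5.1 Delayed sampling: keeping the loss

Call a sampler **$\mu_{\min}$-covering** if it follows a Markov forward policy and visits every edge with probability at least $\mu_{\min}$. Write $\|h\|_\mu^2=\mathbb E_\mu h^2$, and put
$$
Q=1+\frac H{\mu_{\min}},\qquad \lambda=\frac1{5|\mathcal E|Q}.
$$

**Lemma 5.1 (Uniform geometry).** *For tabular TB, every $\theta$ and every fixed $\mu_{\min}$-covering sampler $\mu$ satisfy*
$$
\|h_\theta\|_\infty^2\le Q\|h_\theta\|_\mu^2,\qquad
\big\|\mathbb E_\mu[h_\theta\nabla h_\theta]\big\|^2\ge\lambda\|h_\theta\|_\mu^2.
$$
*Every nonzero eigenvalue of $\mathbb E_\mu[\nabla h_\theta\nabla h_\theta^\top]$ is at least $\lambda$.*

In particular, the oscillating system has no incorrect stationary point.

**Theorem 5.2 (Delayed sampling).** *Run (1) with any sequence of $\mu_{\min}$-covering samplers, holding each fixed for time at least $\lambda^{-1}\log Q$. Then, at every time $t$,*
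$$
\mathrm{KL}(p_F^\top\|p_R)+\mathrm{KL}(p_R\|p_F^\top)
\le2\sqrt Q\,\|h_{\theta(0)}\|_\infty\,e^{-\lambda t/2}.
$$

On $\mathcal G_{N,k}$, refreshing the $\varepsilon$-noisy sampler at suitable intervals of order $N^2\log N$ therefore removes the oscillation.

### 5.2 One-sided balance: keeping the sampler

We now allow general parameterizations in which $z$ is a coordinate. A training object $o$ is a trajectory for TB, or an edge for Detailed Balance (DB). For DB,
$$
h_\theta(s\to s')=\log\frac{F(s)P_F(s'\mid s)}{F(s')P_B(s\mid s')},
$$
where $F=R$ at terminal states and $\log F(s_0)=z$. With $h_-=\max\{-h,0\}$, define the **one-sided loss**
$$
\tfrac12\big(h_\theta(o)_-\big)^2+\alpha z.\tag{2}
$$
It asks for enough forward flow everywhere, using as little total flow as possible.

At step $t$, the sampler $\mu_t$ and the backward policy may be any functions of the history. Draw $o_t\sim\mu_t$, take a gradient step on (2), and project onto the ball $\Theta$ of radius $B$ around $\theta_0$. Let $h_{t,\theta}$ denote the current imbalance. Let $\nu_t(o)$ be the probability that a trajectory from the current $p_B$ contains $o$.

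**Assumption 5.3.** The following hold for $0\le t<T$.

1. *Regularity.* For some $M\ge1$ and $\zeta\ge0$, and all $\theta,\theta'\in\Theta$, pointwise in $o$,
$$
\|\nabla h_{t,\theta}\|\le M,\qquad
h_{t,\theta'}\le h_{t,\theta}+\langle\nabla h_{t,\theta},\theta'-\theta\rangle+\zeta.
$$
2. *Approximation.* There are history-measurable $\theta_t^*\in\Theta$ with $z$-coordinate $\log Z$ such that
$$
\frac1T\sum_t\mathbb E\|h_{t,\theta_t^*}\|_{\mu_t}^2\le\bar\epsilon^2,\qquad
\mathbb E\sum_{t<T-1}\|\theta^*_{t+1}-\theta_t^*\|\le V.
$$
3. *Coverage.* $\displaystyle \frac1T\sum_t\mathbb E\sum_o\nu_t(o)^2/\mu_t(o)\le\bar C$.

Linear logits and log-flows give $\zeta=0$, because log-softmax is concave.

For a neural example, consider a two-layer network of width $n$ with fixed output weights $\pm n^{-1/2}$, unit inputs, and an activation whose first two derivatives are bounded by one. Each output has gradient norm at most one and Hessian norm at most $n^{-1/2}$. The DB imbalance is concave and $4$-Lipschitz in the sup norm of the outputs. Hence $M=4$ and $\zeta=8B^2/\sqrt n$ suffice.

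**Theorem 5.4 (Arbitrary sampler motion).** *Under Assumption 5.3, set*
$$
e_T^2=(\bar\epsilon+\zeta)^2+\frac{2M^2(B^2+4BV)}T,\qquad
\eta=\frac1{4M^2},\qquad \alpha=\frac{e_T}{\sqrt{\bar C}}.
$$
*Then projected SGD on (2) satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\max\big\{\mathrm{TV}(p_{F,t}^\top,p_R),\ \mathrm{KL}(p_R\|p_{F,t}^\top)\big\}
\le4\sqrt{\bar C}\,e_T.
$$

There is no conditioning assumption and no limit on how fast the sampler moves. Motion of the backward policy enters the rate through $V/T$.

On the instance of Theorem 3.2(2), use tabular DB with a uniformly chosen edge of each $\varepsilon$-noisy trajectory. Then $\bar\epsilon=\zeta=V=0$, $B=O(N^{3/2})$ and $\bar C=O(N^2)$. The exploration rule that makes TB oscillate now yields polynomial-time training.

## 6 Conclusion

Full support guarantees that a GFlowNet objective has the right minimizers, but it does not guarantee that training finds them. With a standard exploration rule, TB can lose and recover modes forever despite exact representability, uniform conditioning and constant edge coverage. Delaying the sampler or using a one-sided loss restores convergence under the stated conditions.

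The counterexample concerns plain gradient methods for TB on sufficiently deep graphs, and we have not estimated the smallest depth at which it appears. Whether DB, Flow Matching, purely tempered sampling or Adam can behave similarly remains open. Theorem 5.4 still requires coverage, controls a random iterate, and covers networks only when they stay close to linear.

## A Related Work and Technical Perspective

### A.1 Convergence Theory for GFlowNets

**Comparison with Hu et al. (2026).** They obtain last-iterate symmetric KL $O(\bar\epsilon+T^{-1/2})$ under coverage, conditioning and small drift, with $\bar\epsilon$ a tangent residual along training. Theorems 3.2 and 4.1 show that unrestricted drift can prevent convergence altogether.

Theorem 5.4 removes the conditioning and sampler-drift assumptions, at the cost of changing the loss and bounding averaged total variation and forward KL. Its total variation rate is the square of the rate obtained from their bound by Pinsker's inequality. Lemma 5.1 makes their tabular tangent construction quantitative.

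**Other guarantees.** Yu (2025) studies gradient convergence for modified objectives. Brunswic (2026) proves global convergence of a state-level balance loss with a fixed training measure, including on cyclic graphs. Dall'Antonia et al. (2026) examine the TB semi-gradient under adaptive sampling.

The on-policy endpoint of Corollary 3.3 is essentially known from Malkin et al. (2023) and Mei et al. (2020). Foster et al. (2025) give a different route to efficient learning for linear softmax policies, using purpose-built exploration. We know of no earlier nonconvergence theorem for tabular TB with full-support exploration.

### A.2 Connections to Reinforcement Learning and Dynamical Systems

**Counterexamples.** Baird (1995) and Gordon (1996) use bootstrapping with function approximation. The tabular examples of Chen (2026) and Oliviers and Vinnicombe (2026) use discontinuous greedy improvement. In (1), the policy is smooth and the whole residual is differentiated.

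**Sources of the techniques.** Sharpening under negative off-policy updates is studied by Ren and Sutherland (2025) and Arnal et al. (2025). Our construction couples two such effects into a relaxation oscillator in the sense of van der Pol (1926). The passage to SGD is a lock-in argument (Borkar, 2002).

The first inequality of Lemma 5.1 is related to the change of trajectory measure of Jia et al. (2025), and Theorem 5.2 uses dwell times (Morse, 1996). Loss (2) adapts approximate linear programming (de Farias and Van Roy, 2003; Desai et al., 2012). Its analysis uses the moving-comparator argument of Zinkevich (2003).

## B Proofs for Section 3

Throughout this appendix, positive constants $c,C$ depend only on $\varepsilon,k,\beta$ and may change between lines. We take $N$ large. Asymptotic notation refers to $N\to\infty$, uniformly over the stated initial conditions and rewards.

Updates preserve the sum of the logits at each state, so we may take these sums to be zero.

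### B.1 The symmetric dynamics

Write $P_j=p_F^\top(\mathsf x_j)$ and $\gamma=1-\varepsilon$. Define
$$
d_j=\gamma P_j+\varepsilon/2,\qquad
m_j=\mathbb E_{\mu_\theta}[h\mid\text{branch }j],\qquad I_j=d_jm_j.
$$
Let $w=\log(P_1/P_2)$ and $w^*=\log(R_1/R_2)$. Then $u_1-u_2=w-w^*$, and we assume $|w^*|\le gN/10$. Equation (1) gives
$$
\dot z=-\beta(I_1+I_2),\qquad
\dot w=-2(P_2I_1-P_1I_2),\qquad
\dot u_j=-K_{j1}I_1-K_{j2}I_2,\tag{3}
$$
where
$$
K_{jj}=\beta+2(1-P_j)^2\in[\beta,\beta+2],\qquad
K_{12}=K_{21}=\beta-2P_1P_2\in[\beta-\tfrac12,\beta].
$$

At a gate on branch $j$, let $\pi_a$ be the policy, and put
$$
q_a=\gamma\pi_a+\varepsilon/k,\qquad L_a=\log(\pi_a/\pi_a^*),\qquad \bar L=\sum_aq_aL_a.
$$
Given the branch, choices at different gates are independent. Thus the mean imbalance given choice $a$ is $m_j+L_a-\bar L$, and the gate's logits satisfy
$$
\dot\theta_a=d_j\big[(\pi_a-q_a)m_j-q_a(L_a-\bar L)\big].\tag{4}
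$$

Let $\mathcal V$ be the subspace on which every gate of branch $j$ has logits $(x_j,0,\ldots,0)$, up to a common shift. It is invariant and has coordinates $(u_1,u_2,x_1,x_2)$. Put $p_0=1/k$ and $\kappa=k/(k-1)$, and define functions of $x$ by
$$
\pi=\frac{e^x}{e^x+k-1},\quad q=\gamma\pi+\varepsilon p_0,\quad
b=\varepsilon(\pi-p_0),\quad v=q(1-q),\quad y=x-\frac1N.
$$
On $\mathcal V$,
$$
\dot x_j=\kappa d_j\big[b(x_j)m_j-v(x_j)y(x_j)\big],\qquad
m_j=u_j+NG(x_j),\tag{5}
$$
where
$$
G(x)=qy-\log\frac{e^x+k-1}{e^{1/N}+k-1},\qquad G'=q'y-b.
$$

For $x>0$, set $\phi=vy/b$ and $\xi(x)=\int_1^x ds/(\kappa b(s))$. Dividing (5) by $\kappa b$ gives
$$
\int_s^tI_j=\xi(x_j(t))-\xi(x_j(s))+\int_s^td_j\phi(x_j).\tag{6}
$$
For the stability argument, also define
$$
\chi_1=\kappa\Big[v+y\Big(v'-\frac{vb'}b\Big)\Big],\qquad
\chi_2=\frac{1-q-(1-\pi)y(\gamma q+\varepsilon v/b)}{k-1}.
$$

A superscript $0$ means that $1/N$ is replaced by zero. The following facts come directly from these formulas.

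- **(F1)** Both $G-G^0$ and its derivative are $O(1/N)$ on $[0,\infty)$.
- **(F2)** On bounded intervals, $|G(x)|\le C(x+1/N)^2$.
- **(F3)** The half-line $x_j\ge0$ is invariant. If $|m_j|\le CN$, then $\dot x_j\ge c/N$ on $[0,N^{-3}]$. At $x_j=1/N$, the derivative $\dot x_j$ has the sign of $m_j$.
- **(F4)** On bounded intervals, $b(x)\asymp x$ and $\xi(x)-\xi(x')\asymp\log(x/x')$ for $x>x'>0$. Also $\phi\le C$ there, and $|\phi|\le C$ if in addition $x\ge1/(2N)$.

### B.2 The shape of a gate

**Lemma B.1.** *For each $\varepsilon\in(0,1)$ there are $k\ge2$ and $\bar x>0$, with $k=2$ if $\varepsilon<1/2$, such that $g:=G^0(\bar x)>0$ and:*

1. *$(G^0)'$ is nonnegative on a left neighborhood of $\bar x$, and negative and decreasing on $(\bar x,\infty)$;*
2. *$-\varepsilon g/400\le G^0<g$ on $[0,\bar x)$;*
3. *$\chi_1^0$ and $\chi_2^0$ are positive on $[\bar x,\infty)$.*

**Proof.** Put $\Delta=\pi-p_0$, $\sigma=\pi(1-\pi)$ and $\sigma_0=p_0(1-p_0)$. Then
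$$
(G^0)'=\Delta(\gamma r-\varepsilon),\qquad
r(x):=\frac{\sigma x}{\Delta}=\frac{k}{(e^x+k-1)\int_0^1e^{-sx}\,ds}.
$$
The function $r$ is strictly log-concave, with $r(0)=1$ and $r(x)\to0$ as $x\to\infty$. Hence $\{x\ge0:r(x)>\varepsilon/\gamma\}$ is a bounded interval. If it is nonempty, let $\bar x$ be its right endpoint. Beyond $\bar x$, $r$ decreases and $\Delta$ increases, which proves part 1.

If $\varepsilon<1/2$, the interval contains zero. Then $G^0$ increases strictly from zero on $[0,\bar x]$, proving part 2.

If $\varepsilon\ge1/2$, take $k$ large. At $x^\circ=\log(k-1)$ we have $\pi=1/2$ and $r\ge x^\circ/2$, so $x^\circ$ belongs to the interval. In terms of Bernoulli divergences,
$$
G^0=\gamma\,\mathrm{KL}(\pi\|p_0)-\varepsilon\,\mathrm{KL}(p_0\|\pi).
$$
This is at least $-\log2$ on $[0,x^\circ]$, while $G^0(x^\circ)\to\infty$ with $k$. On $[0,\bar x]$, the function first decreases from zero and then strictly increases, and it is increasing on $[x^\circ,\bar x]$. Part 2 follows for large $k$.

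For part 3, the identity $\Delta/\sqrt{\sigma\sigma_0}=2\sinh(x/2)>x$ gives $\sigma>r^2\sigma_0$. Also $v=\gamma\sigma+\varepsilon\sigma_0+\gamma\varepsilon\Delta^2$. Using $xb'/b=r$ and $xv'=(1-2q)\gamma\Delta r$, we obtain
$$
\begin{aligned}
\chi_1^0/\kappa
&=v-r(\sigma_0+\gamma^2\Delta^2)
>(\varepsilon-\gamma r)\big[(1-r)\sigma_0+\gamma\Delta^2\big],\\
(k-1)\pi\chi_2^0
&=\pi(1-q)-rq(1-p_0)
>(\varepsilon-\gamma r)(1-p_0)(\pi-rp_0).
\end{aligned}
$$
For $x\ge\bar x$ we have $r\le\varepsilon/\gamma$. If $\varepsilon<1/2$, the first bracket is positive because $r<1$. Otherwise it is positive for large $k$, because $\Delta\ge1/4$ and $r\sigma_0\le\varepsilon/(\gamma k)$. Finally, $\pi-rp_0=\pi(1-x/(e^x-1))>0$. ∎

### B.3 One passage of the oscillator

Let $\hat x>\bar x$ satisfy $G^0(\hat x)=g/2$. Set
$$
c_0=\tfrac14\inf_{x\ge\bar x/2}\phi^0(x)>0,\qquad c_1=\varepsilon c_0/30.
$$
For large $N$, $\phi\ge3c_0$ on $[\bar x/2,\infty)$. Hence
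$$
x_j\ge\bar x/2,\quad m_j\le2c_0\quad\Longrightarrow\quad\dot x_j\le-c.\tag{7}
$$

Define the compact set $\mathcal U_1\subset\mathcal V$ by
$$
\begin{gathered}
|u_1|,|u_2|\le2gN,\qquad u_1\ge-gN/4,\qquad u_2\le-c_1,\\
x_1\ge(\bar x+\hat x)/2,\qquad m_1\ge2c_0,\qquad N^{-3}\le x_2\le N^{-1}.
\end{gathered}
$$
Define $\mathcal U_2$ by exchanging the branches. Interiors of these sets are taken in $\mathcal V$.

**Lemma B.2.** *From every point of $\mathcal U_j$, the flow reaches the interior of $\mathcal U_{3-j}$ at a time $t_3\le CN$. On the way, $P_j\le e^{-gN/3}$ throughout an interval of length $cN$.*

**Proof.** By symmetry take $j=1$.

*Step 1: drift.* Let $t_1$ be the first time at which $m_1=c_0$.

Until then, $u_2\le-c_1$ and $x_2\le1/N$ persist. Indeed, (F2) gives $m_2=u_2+O(1/N)\le u_2/2$ in this region. Thus $\dot x_2<0$ at $x_2=1/N$. At $u_2=-c_1$,
$$
\dot u_2\le2(\beta+2)c_1-(\beta-\tfrac12)\varepsilon c_0/2<0.
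$$

Consequently $I_1\ge c$ and $I_2\le-c$, so (3) gives $\dot w\le-c$. In particular $u_1\le u_1-u_2\le4gN$. Since $m_1>0$, we also have $u_1\ge-gN-C$ and $G(x_1)\ge-4g$. It follows that $|u_j|,|m_j|\le CN$, $x_1\le C$ and $t_1\le CN$. By (F3), $x_2\ge N^{-3}$.

Suppose $x_1(t_1)>\bar x$. At that time,
$$
0\ge\dot m_1=NG'(x_1)\dot x_1-K_{11}I_1-K_{12}I_2\ge NG'(x_1)\dot x_1-C.
$$
Together with (7) and (F1), this shows
$$
x_1(t_1)>\bar x\quad\Longrightarrow\quad (G^0)'(x_1(t_1))\ge-C/N.\tag{8}
$$
In every case, therefore, $x_1(t_1)\le\bar x+o(1)$.

Let $t'$ be the earlier of $t_1$ and the first time $x_1=\bar x$. In the latter case $\dot x_1\le0$, so $m_1(t')\le\phi(\bar x)$. In both cases, $x_1(t')=\bar x+o(1)$ and $0<m_1(t')\le C$. Hence $u_1(t')=-gN+o(N)$.

On $[0,t']$ we have $x_1\in[\bar x,C]$. Moreover, (3) gives $\frac d{dt}|u_2|\le-c|u_2|+CI_1$. Using (6), and then integrating this inequality, gives
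$$
\int_s^tI_1\le C(1+t-s),\qquad |u_2(t)|\le CNe^{-ct}+C.\tag{9}
$$
Since $\dot u_1\ge-CI_1$ and $u_1$ has fallen by at least $gN/2$, we obtain $t'\ge cN$ and $|u_2(t')|\le C$.

For $t\in[t',t_1]$, monotonicity of $w$ yields
$$
u_1(t)\le(u_1-u_2)(t')=-gN+o(N).
$$
As $m_1>0$, this forces $G(x_1)\ge g-o(1)$, and so $x_1=\bar x+o(1)$. Therefore (9) holds on all of $[0,t_1]$. We conclude that
$$
t_1\ge cN,\quad x_1(t_1)=\bar x+o(1),\quad
u_1(t_1)=-gN+o(N),\quad |u_2(t_1)|\le C.\tag{10}
$$

Let $t''$ be the first time $u_1=-gN/2$. By (9) and $\dot u_1\ge-CI_1$, both $t''$ and $t_1-t''$ are at least $cN$. Thus $|u_2(t'')|\le C$, and on $[t'',t_1]$,
$$
w\le-gN/2+C+gN/10\le-gN/3.
$$
This proves the assertion about $P_1$.

*Step 2: release.* Fix a small $\delta>0$, independent of $N$. In this step, $c$ and $C$ do not depend on $\delta$. Let $t_2$ be the first time after $t_1$ at which one of the following occurs:
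$$
\text{(a) }x_1=\tfrac1{2N};\qquad
\text{(b) }m_1=2c_0;\qquad
\text{(c) }x_2=N^{-1/2};\qquad
\text{(d) }t=t_1+\delta.
$$
We show that (a) occurs first. On $[t_1,t_2]$ put
$$
D(t)=x_1(t_1)-x_1(t),\qquad \Xi(t)=\xi(x_1(t_1))-\xi(x_1(t)).
$$
By (7), $D(t)\ge c_2(t-t_1)$ for a constant $c_2\in(0,1]$, provided $\delta$ is small. By (F4), $0\le\Xi\le C\log N$.

Since $|I_1|\le-I_1+4c_0$, identity (6) gives the first bound below. For the second, (F2) gives $|m_2|\le|u_2|+C$. Grönwall's inequality in (3) then gives $|u_2(s)|\le C(1+\int_{t_1}^s|I_1|)$. Thus
$$
\int_{t_1}^t|I_1|\le\Xi(t)+C\delta,\qquad
\int_{t_1}^t|I_2|\le C\delta(1+\Xi(t)).\tag{11}
$$
Moving $x_2$ from $1/N$ to $N^{-1/2}$ requires $\int I_2\ge c\log N$, by (6) and the nonnegativity of $\phi$ there. Hence (c) is impossible for small $\delta$.

Equations (3), (5) and (11) imply
$$
m_1(t)\le c_0+N\big[G(x_1(t))-G(x_1(t_1))\big]+C\Xi(t)+C\delta.
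$$
Consider two overlapping cases.

- If $D(t)\le\delta$, then Lemma B.1(1), (F1) and (8) give $G'\ge-C/N$ on $[x_1(t),x_1(t_1)]$. Also $\Xi(t)\le C\delta$. Thus $m_1(t)\le c_0+C\delta<2c_0$.
- If $D(t)\ge c_2\delta/2$, then Lemma B.1(2) and (10) give $m_1(t)\le-c_\delta N$ for some $c_\delta>0$.

These cases exclude (b). From time $t_1+\delta/2$ onward the second case applies, so $\xi(x_1)$ decreases at a rate of order $N$. Event (a) occurs within a further $O(\log N/N)$ time, before (d).

Now fix such a $\delta$. By (11) and (F3), at time $t_2$,
$$
x_1=\tfrac1{2N},\quad N^{-3}\le x_2\le N^{-1/2},\quad
u_1=-gN+o(N),\quad |u_2|\le C\log N.\tag{12}
$$

*Step 3: transfer.* Put $\ell=1/(40\beta)$. Let $t_3$ be the earlier of $t_2+\ell$ and the first time after $t_2$ at which $x_2=\hat x$.

While $|u_j|\le2gN$ and $x_j\le\hat x$ for both branches, we have $|m_j|\le3gN+O(1)$ and $|\dot u_j|\le10\beta gN$. So each $u_j$ changes by at most $gN/4$. By (12), (F2) and (F3), these conditions persist on $[t_2,t_3]$, with
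$$
N^{-3}<x_1<N^{-1},\qquad x_2\ge N^{-3},\qquad
I_1\le-\varepsilon gN/4,\qquad w\le-gN/3.
$$
In particular $\log P_2=o(1)$, so increments of $u_2$ and $z$ agree up to $o(1)$.

By (6) and (F4), every subinterval of $[t_2,t_3]$ satisfies
$$
\int_s^tI_2\le C\log N.\tag{13}
$$
Integrating the equation for $z$ now gives
$$
u_2(t)\ge\tfrac14\beta\varepsilon gN(t-t_2)-C\log N.\tag{14}
$$
Suppose $x_2$ does not reach $\hat x$ by time $t_2+\ell$. On the second half of this interval, Lemma B.1 and (14) give
$$
m_2\ge\varepsilon gN\Big(\frac1{320}-\frac1{400}\Big)-o(N).
$$
This contradicts (13). Hence $x_2(t_3)=\hat x$.

At that time $u_2\ge-C\log N$, $m_2\ge gN/3$, $u_1\le-gN/2$ and $|u_j|\le3gN/2$. All inequalities defining $\mathcal U_2$ hold strictly. ∎

**Lemma B.3.** *From the point $x_1=x_2=0$, $u_1=-u_2=gN/20$, the flow reaches the interior of $\mathcal U_1$ in time $O(\log N/N)$.*

**Proof.** Until $x_1=\hat x$ or $t=N^{-1/2}$, each $u_j$ changes by $o(N)$. Moreover $m_2<0$ and $x_2<1/N$, while Lemma B.1 gives $cN\le m_1\le CN$. By (5),
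$$
c(Nx_1+1/N)\le\dot x_1\le CN.
$$
Thus $x_1$ reaches $\hat x$ at a time between $c/N$ and $C\log N/N$. By then (F3) gives $x_2>N^{-3}$. The other inequalities defining $\mathcal U_1$ also hold strictly. ∎

### B.4 Stability in the full parameter space

Let $\Phi_t$ denote the flow, and let $\mathcal W=\mathcal V^\perp$.

**Lemma B.4.** *Along every passage in Lemma B.2, the derivative of $\Phi_{t_3}$, with $t_3$ held fixed, maps $\mathcal W$ into itself with norm at most $e^{-cN}$.*

**Proof.** For each branch, $\mathcal W$ has two orthogonal components. The first changes the distinguished logits of the gates by amounts that sum to zero across gates. The second changes the other $k-1$ logits by amounts that sum to zero within each gate. The second is absent when $k=2$.

Neither changes $m_1,m_2,d_1,d_2$ to first order. Differentiating (4) shows that the linearization acts on them by the scalars
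$$
\lambda_1=\kappa d_j(b'm_j-v-v'y),\qquad
\lambda_2=\frac{d_j}{k-1}\big[(1-\pi)(\varepsilon m_j+\gamma qy)-(1-q)\big].
$$
For the second formula, the normalizer and $\bar L$ have zero first variation, and $L_a-\bar L=-qy$ for $a\ge2$.

Substituting $m_j=\phi+\dot x_j/(\kappa d_jb)$ gives
$$
\lambda_1=\frac d{dt}\log b(x_j)-d_j\chi_1(x_j),\qquad
\lambda_2=\frac d{dt}\log(1-e^{-x_j})-d_j\chi_2(x_j).
$$
Throughout the passage, $x_j\in[N^{-3},C]$. The total derivatives therefore integrate to $O(\log N)$.

During Step 1, $x_1\in[\bar x-o(1),C]$, so $\chi_i(x_1)\ge c$ by Lemma B.1(3). Also $x_2\le1/N$. There $y\le0$ and $v'-vb'/b<0$, so $\chi_i(x_2)\ge c$ as well.

On $[1/N,C]$, both $\chi_i$ are bounded because $0\le y\le x$ and $b\asymp x$. Hence $\chi_i\ge-C$ during Steps 2 and 3, which last $O(1)$ time. For either branch,
$$
\int_0^{t_3}\lambda_i\le C\log N-ct_1+C\le-cN.\qquad∎
$$

**Lemma B.5 (Trapping regions).** *For each large $N$, there are $\delta_1>0$ and compact sets $\mathcal N_1,\mathcal N_2$, whose interiors contain the interiors of $\mathcal U_1,\mathcal U_2$, with the following property. From every point of $\mathcal N_j$, the flow reaches within time $CN$ a point whose $\delta_1$-ball lies in $\mathcal N_{3-j}$. On the way, $P_j\le e^{1-gN/3}$ throughout an interval of length $cN$.*

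**Proof.** For $p\in\mathcal U_j$, let $T(p)$ be its passage time. By continuity and Lemmas B.2 and B.4, $p$ has a compact neighborhood in $\mathcal V$ on which:

- $\Phi_{T(p)}$ takes values in the interior of $\mathcal U_{3-j}$;
- its derivative has norm at most $1/4$ on the invariant subspace $\mathcal W$;
- $\log P_j$ stays within $1/2$ of its value along the orbit from $p$, up to time $T(p)$.

Choose finitely many such neighborhoods covering $\mathcal U_1\cup\mathcal U_2$, and set
$$
\mathcal N_j=\{p+\omega:p\in\mathcal U_j,\ \omega\in\mathcal W,\ \|\omega\|\le\delta_0\}.
$$
On each chosen neighborhood, with its assigned time $T$,
$$
\Phi_T(p+\omega)=\Phi_T(p)+D\Phi_T(p)\omega+O(\delta_0^2),
$$
where the implicit constant may depend on $N$. For small $\delta_0$, the $\mathcal W$-component has norm at most $\delta_0/2$. The $\mathcal V$-component remains a fixed positive distance inside $\mathcal U_{3-j}$. Reducing $\delta_0$ further preserves the bound on $P_j$ and allows $\delta_1=\delta_0/2$. ∎

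**Proof of Theorem 3.2.** Let $t_0$ be the time in Lemma B.3, and put $\mathcal B=\Phi_{t_0}^{-1}(\operatorname{int}\mathcal N_1)$. This set is open and contains the initial point of that lemma. Applying Lemma B.5 repeatedly proves part 1, with the initial segment included in the first interval. For the rewards in part 2, the initial point of Lemma B.3 is exactly $\theta=0$. ∎

**Proof of Corollary 3.3.** Theorem 3.2 handles $0<\varepsilon<1$. When $\varepsilon=1$ the sampler is fixed and covers every edge, so Theorem 5.2 applies.

Let $\varepsilon=0$, and let $P_F^*$ be the forward policy inducing $p_B$. Write $L=\log(P_F/P_F^*)$. Let $J(s)$ be the KL divergence from the continuation law of $P_F$ at $s$ to that of $P_F^*$. Then $0\le J\le J_{\max}:=\max_\tau\log(1/p_B(\tau))$. The logits follow the gradient flow of $J(s_0)$:
$$
\dot\theta_{s,s'}=-p_F\big((s\to s')\in\tau\big)\,[L(s,s')+J(s')-J(s)].
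$$
A sufficiently negative logit has $L<-J_{\max}$ and therefore increases. As the logits at each state sum to zero, they are bounded.

Every limit point is thus stationary and gives positive probability to every edge, so every bracket vanishes there. If $J=0$ at the children of $s$, then $L(s,\cdot)$ is constant, hence zero. Reverse induction gives $P_F=P_F^*$ at every limit point. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Constants $c',C'$ may depend on the instance and the initialization.

Divide the run into windows. The first is assigned the time $t_0$ from the proof of Theorem 3.2. A later window starting in $\mathcal N_j$ is assigned a passage time from the finite cover in Lemma B.5. Each window ends when its accumulated step size first reaches its assigned time. Reduce $\delta_1$ so that it is also a valid margin for the first window.

All assigned times are at most some $T_{\max}$. Let $\mathcal K$ be a compact convex set containing the unit neighborhoods of the relevant flow segments up to time $T_{\max}+1$. On $\mathcal K$, the vector field is Lipschitz and the gradient noise $\omega_i$ is a bounded martingale difference.

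Consider a window starting at step $n$, stopped on leaving $\mathcal K$. Let $S$ be the largest norm of a partial sum of $\eta_i\omega_i$ in that window. The discrete Grönwall inequality bounds the distance from the corresponding flow segment by $C'(\eta_n+S)$. The same bound covers the overshoot at the end of the window.

The squared step sizes in the window sum to at most $(T_{\max}+1)\eta_n$. Apply the maximal Azuma–Hoeffding inequality to each coordinate. Conditional on the past, the distance exceeds $\min\{\delta_1,1/2\}$ with probability at most $C'e^{-c'/\eta_n}$. If $\eta_n$ is not small, this bound holds after increasing $C'$.

Outside this event, the window stays in $\mathcal K$ and ends in the next trapping region. In each passage it also has $P_j\le e^{-gN/4}$ on the required interval. A union bound over possible starting indices gives the stated probability. We choose the constants $c,C$ of Theorem 3.2 with enough slack to cover these perturbations. ∎

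Corollary 4.2 follows by substituting the step sizes.

## D Proofs for Section 5

**Proof of Lemma 5.1.** Call $f$ additive if $f(\tau)$ is a constant plus a sum of functions of the edges of $\tau$. The imbalance and its directional derivatives are additive.

For a Markov policy $P$, the increments of the Doob martingale of $f$ depend only on the current edge. Denoting them by $A^P$, we have
$$
f(\tau)=\mathbb E_Pf+\sum_{e\in\tau}A^P(e),\qquad
\sum_{s'}P(s'\mid s)A^P(s\to s')=0,\qquad |A^P|\le2\|f\|_\infty.
$$
Taking $P$ to be the sampling policy, orthogonality gives
$$
\|f\|_\mu^2=(\mathbb E_\mu f)^2+\sum_e\mu(e\in\tau)A^\mu(e)^2.
$$
Cauchy–Schwarz yields $\|f\|_\infty^2\le Q\|f\|_\mu^2$.

Now take $P=P_F$. Let $\mathbf a$ have $z$-coordinate $\mathbb E_{p_F}f$ and edge coordinates $A^{P_F}$. Since the increments are centered,
$$
\langle\mathbf a,\nabla h_\theta\rangle=f,\qquad
\|\mathbf a\|^2\le5|\mathcal E|\|f\|_\infty^2\le\|f\|_\mu^2/\lambda.
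$$
Applying this to every tangent function proves the eigenvalue bound. For $f=h_\theta$, we have $\|h_\theta\|_\mu^2=\langle\mathbf a,\mathbb E_\mu[h_\theta\nabla h_\theta]\rangle$. Cauchy–Schwarz proves the gradient bound. ∎

**Proof of Theorem 5.2.** While $\mu$ is fixed, Lemma 5.1 and $\beta\ge1$ give $\frac d{dt}\|h\|_\mu^2\le-2\lambda\|h\|_\mu^2$. After time $s$ within a hold, $\|h\|_\infty$ has therefore been multiplied by at most $\sqrt Qe^{-\lambda s}$. For a completed hold this is at most $e^{-\lambda s/2}$. Hence
$$
\|h_{\theta(t)}\|_\infty\le\sqrt Qe^{-\lambda t/2}\|h_{\theta(0)}\|_\infty.
$$
By data processing, terminal symmetric KL is at most $\sum_\tau(p_F-p_B)(\tau)h(\tau)\le2\|h\|_\infty$. ∎

**Proof of Theorem 5.4.** Put $\delta_t=z_t-\log Z$. At the sampled object, abbreviate $h=h_{t,\theta_t}$ and $h^*=h_{t,\theta_t^*}$. The stochastic gradient is $\mathbf g=-h_-\nabla h+\alpha\nabla z$. Assumption 5.3(1) gives
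$$
\langle\mathbf g,\theta_t-\theta_t^*\rangle
\ge h_-(h^*-h-\zeta)+\alpha\delta_t
\ge\tfrac34h_-^2-(|h^*|+\zeta)^2+\alpha\delta_t.
$$
Also $\frac\eta2\|\mathbf g\|^2\le\frac14h_-^2+\eta\alpha^2$.

Projection does not increase the distance to $\theta_t^*$. Changing the comparator increases the squared distance by at most $4B\|\theta_{t+1}^*-\theta_t^*\|$. Expanding the squared distances and telescoping gives
$$
\frac1T\sum_t\mathbb E\Big[\delta_t+\frac{\|h_-\|_{\mu_t}^2}{2\alpha}\Big]
\le\frac{e_T^2}\alpha+\eta\alpha.\tag{15}
$$

Let $S_t=\sum_o\nu_t(o)h(o)_-$. For both TB and DB,
$$
\log\frac{p_B(\tau)}{p_F(\tau)}=\delta_t-\sum_{o\in\tau}h(o).
$$
Nonnegativity of KL gives $\delta_t\ge-S_t$, so $(\delta_t)_+\le\delta_t+S_t$. Therefore
$$
\mathbb E_{p_B}\Big(\log\frac{p_B}{p_F}\Big)_+
\le\delta_t+2S_t
\le\delta_t+\frac{\|h_-\|_{\mu_t}^2}{2\alpha}+2\alpha\sum_o\frac{\nu_t(o)^2}{\mu_t(o)}.
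$$
The left side dominates both $\mathrm{KL}(p_B\|p_F)$ and $\mathrm{TV}(p_B,p_F)=\mathbb E_{p_B}(1-p_F/p_B)_+$. By data processing, it dominates their terminal versions too.

Averaging and using (15) bounds the error by $e_T^2/\alpha+\eta\alpha+2\alpha\bar C$. Since $\sum_o\nu_t(o)\ge1$, Cauchy–Schwarz gives $\bar C\ge1$. The chosen $\alpha$ and $\eta$ make the bound at most $4\sqrt{\bar C}\,e_T$. ∎
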